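# A Short Proof of the Oracle Property in Sparse Finite Mixture of Varying Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Finite mixture of varying coefficient regression (FM-VCR) models describe hidden subpopulations whose sizes and covariate effects change with an index variable. The main theorem of Khalili, Shokoohi, Asgharian, and Lin (2023) states that a penalized local-kernel likelihood estimator in these models is uniformly sparse, uniformly close to the oracle estimator, and asymptotically normal. Its proof, however, is long. We derive all three conclusions from two first-order inequalities, obtained by moving one row and by shrinking one column of the parameter matrix. No uniform convergence rate is needed, and the oracle bound improves. The printed statements require some repair. We make explicit the uniformity conditions on which the original proof relies, and show that the normal limit can fail at an endpoint of the index range. Boundary bias also invalidates the printed mean squared rate at the usual bandwidth, but sparsity and the oracle property survive it.

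**KEYWORDS:** boundary bias, finite mixture of regressions, local-kernel likelihood, oracle property, penalized likelihood

## 1. Introduction

Finite mixtures of regressions describe a population made of unobserved groups, each with its own relationship between a response $Y$ and covariates $X$. In an FM-VCR model, the regression coefficients, dispersions, and mixing proportions are also smooth functions of an index $U$, such as age. Huang et al. (2013, 2018) developed local likelihood estimation for such mixtures. Khalili et al. (2023), hereafter KSAL, added a group penalty that removes entire coefficient functions from individual components.

The main result of KSAL is their Theorem 2, on uniform sparsity, the oracle property, and asymptotic normality. With the consistency theorem and the lemma on which it rests, its proof occupies displays (A.1)–(A.70) of their Supporting Information. The difficulty is that the parameter is a matrix with $n$ rows, coupled through a nonsmooth penalty, and that the likelihood is not concave.

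The criterion goes back to Wang and Xia (2009), who treated least squares, where the estimator solves a linear ridge-type equation. Li et al. (2015) obtained oracle results for generalized models after replacing the likelihood by a quadratic approximation. More recently, Khalili et al. (2026) studied selection in overspecified mixtures with constant coefficients, and Zhao et al. (2026) studied local likelihood for varying coefficient mixtures of experts. These works concern different estimators, and we know of no other proof of the KSAL theorem.

Several of our ingredients are borrowed. Loh and Wainwright (2015) control all local optima by combining first-order conditions with curvature. Comparing the slope of the penalty with the score is the sparsity argument of Fan and Li (2001). The ridge form of the estimator follows Wang and Xia (2009). Recentring a kernel smoother at the centre of mass of its window is due to Müller and Song (1993) and Mammen and Marron (1997). Bounding a supremum by integrals of a function and its derivative is a classical device; see Gallagher (1967).

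In this paper, we apply the first-order argument to one row at a time, and compare that row with the true parameter at the centroid of its window. This target is exactly sparse, so moving toward it cannot increase the nonsmooth part of the penalty. Its expected score is $O(h^2)$ even at the boundary. The resulting inequality, together with one for columns, replaces the likelihood comparisons of KSAL.

The theorem cannot be proved word for word as printed. We prove its three conclusions under the conditions of KSAL, completed by uniformity requirements on which their proof relies (Appendix A.3). Normality is asserted at interior points. Proposition 1 and Appendix C explain these qualifications.

## 2. Sparse FM-VCR models

Write $Z=(X,Y)$, with $X\in\mathbb R^d$. For a known family $f$ and link $\vartheta$, let

$$f_C^*(y\mid\psi,x)=\sum_{j=1}^C\pi_j f\{y;\vartheta(x^\top\beta_j),\phi_j\},\qquad l(\psi,z)=\log f_C^*(y\mid\psi,x),$$

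where $\psi\in\mathbb R^{Cd+2C-1}$ collects the free parameters. Given $(X,U)=(x,u)$, the response has density $f_C^*(\cdot\mid\psi^0(u),x)$. The index $U$ has density $m$ and support $\mathcal U$. Both $C$ and $d$ are fixed.

From now on, the $Cd$ scalar regression coefficients carry a single label $k$. Put $\theta_k^0=[E\{\beta_k^0(U)^2\}]^{1/2}$, and define the active and null sets

$$\mathcal A=\{k:\theta_k^0>0\},\qquad \mathcal N=\{k:\theta_k^0=0\}.$$

We split $\psi=(\psi_{[1]},\psi_{[2]})$, where $\psi_{[2]}$ holds the coefficients in $\mathcal N$. By continuity, $\psi^0_{[2]}\equiv0$ on $\mathcal U$. The subscript $[1]$ also denotes the corresponding block of any vector or square matrix.

## 3. Penalized estimation and variable selection

Let $(U_i,Z_i)$, $i=1,\dots,n$, be a random sample. We use $|\cdot|$ for Euclidean and operator norms, and set $\|w\|_n^2=n^{-1}\sum_t|w_t|^2$ for an array with rows $w_1,\dots,w_n$.

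**Local log-likelihood.** For a kernel $K$ and bandwidth $h=h_n$, let $K_h(\cdot)=K(\cdot/h)/h$ and

$$\ell_u(\psi)=\frac1n\sum_{i=1}^nK_h(U_i-u)\,l(\psi,Z_i).$$

**Penalized local log-likelihood.** Let $\Psi$ have rows $\psi_1,\dots,\psi_n$, and let $b_k=(\beta_{k1},\dots,\beta_{kn})$ be its column for coefficient $k$. The criterion of KSAL, divided by $n^2$, is

$$Q(\Psi)=\frac1n\sum_{t=1}^n\ell_{U_t}(\psi_t)-\sum_kq_k(\|b_k\|_n).\tag{1}$$

Here $q_k=p_n(\cdot\,;\lambda_j)/n^2$ is their penalty for the component $j$ containing $k$. For example, $q_k(\theta)=\lambda_j\theta$ for the LASSO.

The theory is local. Let $B_u$ be the closed ball of radius $\delta$ about $\psi^0(u)$, where $\delta$ is a small constant chosen in Appendix B, and let $\mathcal T=\prod_tB_{U_t}$. A *maximum penalized local log-likelihood estimator* (MPLLE) is any local maximizer $\widehat\Psi$ of $Q$ that lies in $\mathcal T$. This fixes the component labels in every row (Remark 1).

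**Estimation at an arbitrary index.** Criterion (1) gives estimates only at $U_1,\dots,U_n$, whereas the theorem concerns every $u$. Put $\widehat\theta_k=\|\widehat b_k\|_n$, and $\tau_k=q_k'(\widehat\theta_k)/\widehat\theta_k$ when $\widehat\theta_k>0$. Up to scaling, these are the ridge weights in the algorithm of KSAL. Define $\widehat\psi(u)$ as the maximizer of

$$\ell_u(\psi)-\frac12\sum_{k:\widehat\theta_k>0}\tau_k\beta_k^2\quad\text{over }\{\psi\in B_u:\beta_k=0\text{ whenever }\widehat\theta_k=0\}.\tag{2}$$

We will see that $\widehat\psi(U_t)=\widehat\psi_t$. Using the row at the nearest design point instead gives the same results (Remark 3). The oracle estimator $\widehat\psi_{\rm orc}(u)$ maximizes $\ell_u$ over $B_u^0=\{\psi\in B_u:\psi_{[2]}=0\}$.

## 4. Large-sample theory

Let $E_v$ denote expectation given $U=v$, and let primes on $l$ and $\ell_u$ denote derivatives in $\psi$. Define

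$$I(u)=E_u\{l'(\psi^0(u),Z)\,l'(\psi^0(u),Z)^\top\},\qquad \Delta(v;u)=E_v\,l'(\psi^0(u),Z).$$

Primes on $\Delta$ refer to $v$. Let $\mathcal K_2=\int s^2K(s)\,ds$ and $\mathcal V_0=\int K^2(s)\,ds$, and put

$$\epsilon_n=(nh)^{-1/2},\qquad r_{1n}=\max_{k\in\mathcal A}q_k'(\theta_k^0)/\epsilon_n,\qquad \gamma_n=(1+r_{1n})\epsilon_n.$$

The centroid of the window at $u$ and the recentred target are

$$\bar u=\frac{E\{UK_h(U-u)\}}{E\{K_h(U-u)\}},\qquad \psi^*(u)=\psi^0(\bar u).\tag{3}$$

The matrices $\Psi^0$ and $\Psi^*$ have rows $\psi^0(U_t)$ and $\psi^*(U_t)$. Appendix A lists the conditions, and Appendix B contains the proofs.

**THEOREM 1** (Estimation consistency). *Assume (RC.1)–(RC.4), (KC), (PC.1)–(PC.2), and (UC.1)–(UC.3). An MPLLE exists with probability tending to one, and every MPLLE satisfies*

$$\|\widehat\Psi-\Psi^*\|_n=O_p(\gamma_n),\qquad \frac1n\sum_t|\widehat\psi_t-\psi^0(U_t)|=O_p(\gamma_n),\qquad \|\widehat\Psi-\Psi^0\|_n^2=O_p(\gamma_n^2+h^3).$$

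When $nh^4=O(1)$, the last bound is the rate in Theorem 1 of KSAL. In general the term $h^3$ cannot be removed.

Call an MPLLE *$\sqrt{nh}$-consistent* if $n^{-1}\sum_t|\widehat\psi_t-\psi^0(U_t)|=O_p(\epsilon_n)$. Lemma 1 and Theorem 2 of KSAL concern estimators with the stronger property $\|\widehat\Psi-\Psi^0\|_n=O_p(\epsilon_n)$. By Theorem 1, every MPLLE has our weaker property when $r_{1n}=O(1)$.

**LEMMA 1** (Point-wise sparsity). *Add (PC.3) to the conditions of Theorem 1, and let $\widehat\Psi$ be any $\sqrt{nh}$-consistent MPLLE. Then $P(\widehat b_k=0\text{ for all }k\in\mathcal N)\to1$.*

To state the main theorem, let $P_n'(u)$ be the vector with entries $q_k'(\theta_k^0)\beta_k^0(u)/\theta_k^0$ for $k\in\mathcal A$. Let $P_n''$ be the diagonal matrix with entries $q_k''(\theta_k^0)$ for $k\in\mathcal A$. All other entries of both are zero.

**THEOREM 2.** *In the setting of Lemma 1, the following hold.*

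*(i) Uniform sparsity:* $P\{\sup_{u\in\mathcal U}|\widehat\psi(u)_{[2]}|=0\}\to1$.

*(ii) Oracle property:*

$$\sup_{u\in\mathcal U}|\widehat\psi(u)-\widehat\psi_{\rm orc}(u)|=O_p(\epsilon_n)=o_p\big[\{\log(1/h)/(nh)\}^{1/2}\big].$$

*(iii) Asymptotic normality: at each interior point $u$ of $\mathcal U$,*

$$\sqrt{nh}\Big[\Big\{I(u)+\frac{P_n''}{m(u)}\Big\}_{[1]}\{\widehat\psi(u)-\psi^0(u)\}_{[1]}-\mathcal B_n(u)_{[1]}\Big]\xrightarrow{d}N\Big(0,\frac{\mathcal V_0\,I(u)_{[1]}}{m(u)}\Big),$$

*where*

$$\mathcal B_n(u)=\frac{\mathcal K_2h^2}{2}\Big\{\Delta''(u;u)+2\Delta'(u;u)\frac{m'(u)}{m(u)}\Big\}-\frac{P_n'(u)}{m(u)}.$$

The terms $P_n'$ and $P_n''$ correspond to $\mathbb P_n'/n^2$ and $\mathbb P_n''/n^2$ in KSAL. We have written out the chain-rule factor $\beta_k^0(u)/\theta_k^0$ in the gradient. Any $o(1)$ matrix may replace $P_n''$.

Part (ii) is sharper than the original bound. For SCAD and MCP, with $\lambda_j\to0$ and $\lambda_j/\{\epsilon_n\log(nh)\}\to\infty$, the penalty conditions hold and the active weights $\tau_k$ vanish. With probability tending to one, the MPLLE then equals the oracle estimator on all of $\mathcal U$.

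The next result shows that both boundary qualifications are necessary.

**PROPOSITION 1.** *Assume the conditions of Theorem 1 and (PC.3), with the SCAD penalty, $h=n^{-1/5}$, and $\mathcal U=[a,b]$. Suppose that $d\psi^0/du\ne0$ at $a$. Then no sequence of local maximizers of $Q$, inside or outside $\mathcal T$, has $\|\widehat\Psi-\Psi^0\|_n=O_p(\epsilon_n)$. Moreover, the limit in Theorem 2(iii) fails at $u=a$.*

In this setting the consistency hypothesis of KSAL cannot be met. Theorem 2 above still applies to every MPLLE.

## 5. Discussion

The table shows what replaces each part of the original argument.

| Task | KSAL | Present proof |
|---|---|---|
| Uniform control | Covering, truncation, and Bernstein's inequality, giving a rate | One moment bound, with no rate needed |
| Consistency | Third-order likelihood expansion and five-term penalty expansion | Move one row |
| Sparsity | Two likelihood comparisons and maximal spacings | Shrink one column |
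| Oracle property | Difference of inverse Hessians and a uniform score rate | Strong concavity and the size of the ridge weights |

A uniform rate is unnecessary because the two estimators in (ii) are built from the same random function. Their distance is controlled by the ridge term alone. We also do not use Condition (RC.5) of KSAL, their integral condition on $M_1$, or any moment of $M_2$. Like the original, our result concerns local maximizers near the truth, and does not guarantee that an algorithm finds one.

## Appendix A. Regularity conditions

The conditions in A.1 and A.2 follow from those printed in KSAL. Throughout, display numbers of the form (A.$\,\cdot$) refer to their Supporting Information.

### A.1 Conditions on the model

**(RC.1)** The pairs $(U_i,Z_i)$ are i.i.d. Given $U=u$, $Z$ has density $f_C^*(y\mid\psi^0(u),x)\,g(x\mid u)$.

**(RC.2)** The support $\mathcal U$ is compact and $m$ is bounded away from zero on it. The functions $m$ and $\psi^0$ are $C^2$, and $g(x\mid u)$ is continuous in $u$.

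**(RC.3)** There are $\delta_0>0$, $m_0>2$, and finite functions $M_1,M_2$ with $EM_1(Z)^{m_0}<\infty$ such that the following holds. On the ball of radius $\delta_0$ about any $\psi^0(u)$, both $|l'(\cdot,z)|$ and $|l''(\cdot,z)|$ are at most $M_1(z)$, and $l''(\cdot,z)$ is Lipschitz with constant $M_2(z)$.

**(RC.4)** The matrix $I(u)$ is continuous and positive definite, and $\Delta(\cdot\,;u)$ is $C^2$.

### A.2 Conditions on the kernel and the penalty

**(KC)** $K$ is a symmetric, Lipschitz, compactly supported probability density.

**(PC.1)** Each $q_k$ is nondecreasing on $[0,\infty)$, vanishes at zero, and is $C^2$ outside a finite set.

**(PC.2)** We have $h\to0$, $nh\to\infty$, $nh^5=O(1)$, $\lambda_j\to0$, and $r_{1n}\epsilon_n\to0$. Also, $q_k''(\theta_k^0)\to0$ for $k\in\mathcal A$.

**(PC.3)** For $k\in\mathcal N$, $\inf\{q_k'(\theta)/\epsilon_n:0<\theta\le\epsilon_n\log(nh)\}\to\infty$.

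### A.3 Uniformity conditions

**(UC.1)** The support $\mathcal U$ is an interval, $\sup_vE_vM_1^2<\infty$, and $\sup_{u,v}|\Delta''(v;u)|<\infty$. The density may be differentiated twice under the integral sign, so that $\Delta(u;u)=0$ and $E_ul''(\psi^0(u),Z)=-I(u)$.

**(UC.2)** Each $q_k$ is continuous. For some fixed $0<\rho<\min_{k\in\mathcal A}\theta_k^0$ and all large $n$, each active $q_k$ is $C^2$ within $\rho$ of $\theta_k^0$, and

$$r_{2n}:=\max_{k\in\mathcal A}\ \sup_{|\theta-\theta_k^0|\le\rho}|q_k''(\theta)|\to0.$$

**(UC.3)** $n^{1-2/m_0}h\to\infty$; equivalently, $n\epsilon_n^{m_0}\to0$.

These conditions are not listed in KSAL, but each corresponds to a step of their proof.

- For (UC.1), they treat windows as contained in $\mathcal U$ in (A.25) and bound $E_vM_1^2$ before (A.10). They use the expansion of $\Delta$ uniformly in (A.15) and (A.66), and differentiate under the integral to obtain Bartlett's identities.
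- For (UC.2), they need the maximum of $Q$ over a compact set to be attained. They also drop the remainder in (A.41), which requires control of $q_k''$ near $\theta_k^0$. We use a fixed neighbourhood for Theorem 1. Lemma 1 and Theorem 2 need it only between $\theta_k^0$ and $\widehat\theta_k$. The LASSO, adaptive LASSO, SCAD, and MCP all satisfy (UC.2).
- Condition (UC.3) is weaker, by a logarithm, than the one they impose in (A.34).

At a point where $q_k$ is not differentiable, $q_k'$ denotes its lower left derivative. By continuity and the mean value theorem, this convention preserves (PC.3).

## Appendix B. Proofs

We write $\lesssim$ for an inequality up to a nonrandom constant that does not depend on $n$, $u$, or $t$. We take $n$ large throughout. Note that $h^2\lesssim\epsilon_n$ by (PC.2).

Besides the textbook theorems of Scheffé, Dini, and Lyapunov, we use the inequality of Rosenthal (1970): for independent centred variables $\zeta_i$ and $r\ge2$,

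$$E\Big|\sum_i\zeta_i\Big|^r\le c_r\Big\{\Big(\sum_iE\zeta_i^2\Big)^{r/2}+\sum_iE|\zeta_i|^r\Big\}.$$

We first record the effect of recentring. Always $\bar u\in\mathcal U$ and $|\bar u-u|\lesssim h$. If the window at $u$ lies in $\mathcal U$, the symmetry of $K$ and the smoothness of $m$ give $|\bar u-u|\lesssim h^2$. The remaining values of $u$ have probability $O(h)$. By Markov's inequality,

$$\frac1n\sum_t|\psi^*(U_t)-\psi^0(U_t)|=O_p(h^2),\qquad\|\Psi^*-\Psi^0\|_n^2=O_p(h^3).\tag{B.1}$$

Since $\psi^0$ is bounded, it follows that $\|b_k^*\|_n^2=(\theta_k^0)^2+O_p(h^2+n^{-1/2})$. Hence, for any $\widehat\Psi$,

$$|\widehat\theta_k-\theta_k^0|\le\|\widehat\Psi-\Psi^*\|_n+O_p(\epsilon_n),\qquad k\in\mathcal A.\tag{B.2}$$

For a function $\xi(U,Z)$, write $A_u[\xi]=n^{-1}\sum_iK_h(U_i-u)\,\xi(U_i,Z_i)$.

**LEMMA B.1.** *If $|\xi|\le M_1$, then $\sup_u|A_u[\xi]-EA_u[\xi]|=o_p(1)$.*

*Proof.* We may take $\xi$ scalar. Put $r=m_0$ and $G(u)=A_u[\xi]-EA_u[\xi]$ for $u\in\mathbb R$. This function is Lipschitz and vanishes outside a fixed bounded interval. By (UC.1), $\operatorname{Var}G(u)\lesssim\epsilon_n^2$. Integrating Rosenthal's inequality over that interval gives

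$$\int E|G|^r\,du\lesssim\epsilon_n^r+(nh)^{1-r}EM_1^r\lesssim\epsilon_n^r.$$

The same bound holds for $hG'$, which is the same centred average with the bounded function $-K'$ in place of $K$. Now

$$\sup|G|^r\le r\int|G|^{r-1}|G'|\,du\le\frac rh\int\big(|G|^r+|hG'|^r\big)\,du.$$

Thus $E\sup|G|^r\lesssim\epsilon_n^r/h\le n\epsilon_n^r\to0$. ∎

Let $S(u)=\ell_u'(\psi^*(u))$ be the score at the recentred target, and put $S_t=S(U_t)$. Let $\xi^0=l'(\psi^0(U),Z)$, so that $E(\xi^0\mid U)=0$.

**LEMMA B.2** (Curvature and score).

*(a) For every sufficiently small $\delta$ there are $c_1,c_2>0$ such that, with probability tending to one, the eigenvalues of $-\ell_u''(\psi)$ lie in $[c_1,c_2]$ for all $u\in\mathcal U$ and $\psi\in B_u$.*

*(b) We have $\sup_u|S(u)|=o_p(1)$, $\ \sup_uE|S(u)|^2\lesssim\epsilon_n^2$, and $\|S\|_n=O_p(\epsilon_n)$.*

*Proof.* (a) Fix $0<\eta\le\delta_0/2$, and put $W_\eta=\min(M_1,\eta M_2)$. If $|\psi-\psi^0(u)|\le\eta$ and $K_h(U_i-u)\ne0$, then $|\psi-\psi^0(U_i)|\le2\eta$, and so

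$$|l''(\psi,Z_i)-l''(\psi^0(U_i),Z_i)|\le2W_\eta(Z_i).$$

Apply Lemma B.1 to $l''(\psi^0(U),Z)$ and to $W_\eta$. With $J_h(u)=\int_{\mathcal U}K_h(v-u)I(v)m(v)\,dv$, we obtain

$$\sup_u\ \sup_{|\psi-\psi^0(u)|\le\eta}|\ell_u''(\psi)+J_h(u)|\lesssim\sup_vE_vW_\eta+o_p(1),\tag{B.3}$$

with a constant free of $\eta$.

By Scheffé's theorem, the law of $Z$ given $U=v$ is continuous in $v$ in total variation. Since $\sup_vE_vM_1^2<\infty$, the function $v\mapsto E_vW_\eta$ is continuous. It decreases to zero as $\eta\downarrow0$, and does so uniformly by Dini's theorem.

At least one half of each window lies in $\mathcal U$, so $\int_{\mathcal U}K_h(v-u)\,dv\in[1/2,1]$. The eigenvalues of $J_h(u)$ therefore stay in a fixed compact subset of $(0,\infty)$. Taking $\eta=\delta$ small in (B.3) proves (a).

(b) By (RC.3), $|S(u)-A_u[\xi^0]|\lesssim hA_u[M_1]$. Lemma B.1 gives the first claim.

On the window at $u$, we have $\Delta(v;\bar u)=\Delta'(\bar u;\bar u)(v-\bar u)+O(h^2)$. The linear term integrates to zero by the definition (3) of $\bar u$. Hence, uniformly on $\mathcal U$, endpoints included,

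$$ES(u)=\int_{\mathcal U}K_h(v-u)\,\Delta(v;\bar u)\,m(v)\,dv=O(h^2).$$

The variance of $S(u)$ is $O(\epsilon_n^2)$ by (UC.1), which proves the second claim.

Conditionally on $U_t$, the same bounds apply to the sum over $i\ne t$ in $S_t$. The term $i=t$ has norm at most $K(0)\epsilon_n^2M_1(Z_t)$. Thus $E|S_t|^2\lesssim\epsilon_n^2$, which proves the third claim. ∎

Fix $\delta\le\rho/2$ as in Lemma B.2(a). From now on we work on the event where that curvature bound holds and $|\|b_k^0\|_n-\theta_k^0|<\delta$ for all $k\in\mathcal A$. Its probability tends to one. On this event, every $\Psi\in\mathcal T$ has $|\|b_k\|_n-\theta_k^0|<\rho$ for $k\in\mathcal A$. The active column norms are thus bounded away from zero, and their penalties are smooth.

Given $\widehat\Psi\in\mathcal T$, let $\Sigma$ be diagonal with entries $\tau_k\ge0$ for $k\in\mathcal A$ and zeros elsewhere. Put

$$\tau=\max_{k\in\mathcal A}\tau_k,\qquad e_t=\widehat\psi_t-\psi^*(U_t),\qquad F_u(\psi)=\ell_u(\psi)-\tfrac12\psi^\top\Sigma\psi.$$

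For $\psi,\varphi\in B_u$, curvature gives $(\psi-\varphi)^\top\{F_u'(\psi)-F_u'(\varphi)\}\le-c_1|\psi-\varphi|^2$. Consequently,

$$(\psi-\varphi)^\top F_u'(\psi)\ge0\quad\Longrightarrow\quad c_1|\psi-\varphi|^2\le(\psi-\varphi)^\top F_u'(\varphi).\tag{B.4}$$

**LEMMA B.3** (Row and column inequalities). *If $\widehat\Psi$ is a local maximizer of $Q$ restricted to $\mathcal T$, then*

$$|e_t|\lesssim|S_t|+\tau,\qquad t=1,\dots,n.\tag{B.5}$$

*If $\widehat\Psi$ is an MPLLE and $\widehat\theta_k>0$, then*

$$\widehat\theta_k\,q_k'(\widehat\theta_k)\lesssim\frac1n\sum_t|\widehat\beta_{kt}|\,(|S_t|+|e_t|).\tag{B.6}$$

*Proof.* Replace row $t$ by $\widehat\psi_t-se_t$, with $s>0$ small. The matrix stays in $\mathcal T$. Since $\psi^*_{[2]}=0$, the null entries of this row are multiplied by $1-s$, so the null penalties do not increase. The rest of $Q$ is smooth, with derivative $-n^{-1}e_t^\top F_{U_t}'(\widehat\psi_t)$ at $s=0$. Local maximality therefore forces $e_t^\top F_{U_t}'(\widehat\psi_t)\ge0$. By (B.4), $c_1|e_t|\le|S_t-\Sigma\psi^*(U_t)|$, which gives (B.5).

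Next, multiply column $k$ by $1-s$. For small $s>0$, the saving in penalty cannot exceed the loss in likelihood. Dividing by $s$ and letting $s\downarrow0$ gives

$$\widehat\theta_k\,q_k'(\widehat\theta_k)\le\frac1n\sum_t\widehat\beta_{kt}\,\frac{\partial\ell_{U_t}}{\partial\beta_k}(\widehat\psi_t).$$

Since $|\ell_{U_t}'(\widehat\psi_t)|\le|S_t|+c_2|e_t|$, this proves (B.6). ∎

### Proof of Theorem 1

The continuous function $Q$ attains its maximum on the compact set $\mathcal T$. Let $\widehat\Psi$ be this, or any other, local maximizer of $Q$ restricted to $\mathcal T$. By the mean value theorem,

$$\tau\lesssim r_{1n}\epsilon_n+r_{2n}\max_{k\in\mathcal A}|\widehat\theta_k-\theta_k^0|.\tag{B.7}$$

The right side is $o(1)$, so (B.5) and Lemma B.2(b) give $\max_t|e_t|=o_p(1)$. With probability tending to one, $\widehat\Psi$ is therefore interior to $\mathcal T$, and is an MPLLE.

Taking norms in (B.5), and using (B.7) and (B.2), yields

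$$\|e\|_n\lesssim O_p(\gamma_n)+r_{2n}\|e\|_n.$$

As $r_{2n}\to0$, we get $\|e\|_n=O_p(\gamma_n)$. The other two bounds follow from (B.1). ∎

### Proof of Lemma 1

Consistency and (B.1) give $n^{-1}\sum_t|e_t|=O_p(\epsilon_n)$. For $k\in\mathcal A$, the entries $\widehat\beta_{kt}$ are bounded and $\widehat\theta_k$ is bounded away from zero. Hence (B.6), followed by (B.5), gives

$$\tau=O_p(\epsilon_n),\qquad\|e\|_n=O_p(\epsilon_n).\tag{B.8}$$

Now let $k\in\mathcal N$. With probability tending to one, $\widehat\theta_k\le\|e\|_n\le\epsilon_n\log(nh)$. If $\widehat\theta_k>0$, then (B.6) and the Cauchy–Schwarz inequality give

$$q_k'(\widehat\theta_k)\lesssim\|S\|_n+\|e\|_n=O_p(\epsilon_n).$$

By (PC.3), this forces $P(\widehat\theta_k>0)\to0$. ∎

### Proof of Theorem 2

**(i)** On the event in Lemma 1, problem (2) is the maximization of the strictly concave function $F_u$ over $B_u^0$. Thus $\widehat\psi(u)_{[2]}=0$ for all $u$ simultaneously. Stationarity of $Q$ gives $F_{U_t}'(\widehat\psi_t)_{[1]}=0$, which also confirms that $\widehat\psi(U_t)=\widehat\psi_t$.

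**(ii)** Since $\widehat\psi(u)$ maximizes $F_u$ over the convex set $B_u^0$, it satisfies the premise of (B.4) for every $\varphi\in B_u^0$. Therefore

$$c_1|\widehat\psi(u)-\varphi|\le|F_u'(\varphi)_{[1]}|,\qquad\varphi\in B_u^0.\tag{B.9}$$

The choice $\varphi=\psi^*(u)$ gives

$$|\widehat\psi(u)-\psi^*(u)|\lesssim|S(u)|+\tau.\tag{B.10}$$

The same argument, with $\Sigma=0$, applies to the oracle estimator. By Lemma B.2(b) and (B.8), both estimators are interior to $B_u$ for all $u$, with probability tending to one. Hence

$$F_u'(\widehat\psi(u))_{[1]}=0,\qquad\ell_u'(\widehat\psi_{\rm orc}(u))_{[1]}=0.\tag{B.11}$$

Now take $\varphi=\widehat\psi_{\rm orc}(u)$ in (B.9). Uniformly in $u$,

$$c_1|\widehat\psi(u)-\widehat\psi_{\rm orc}(u)|\le|\Sigma\widehat\psi_{\rm orc}(u)|\lesssim\tau=O_p(\epsilon_n).$$

**(iii)** Fix an interior point $u$, and put $D=\widehat\psi(u)-\psi^0(u)$ and $V=\ell_u'(\psi^0(u))$. By (B.10), Lemma B.2(b), and $|\bar u-u|\lesssim h^2$, we have $D=O_p(\epsilon_n)$.

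Here $J_h(u)\to m(u)I(u)$, and $\eta$ in (B.3) can be arbitrarily small. Hence $\ell_u''=-m(u)I(u)+o_p(1)$ uniformly on the segment from $\psi^0(u)$ to $\widehat\psi(u)$.

For $k\in\mathcal A$, (B.2) and (B.8) give $\widehat\theta_k-\theta_k^0=O_p(\epsilon_n)$ and $q_k'(\widehat\theta_k)=O_p(\epsilon_n)$. Then (UC.2) gives $q_k'(\widehat\theta_k)-q_k'(\theta_k^0)=o_p(\epsilon_n)$. It follows that $\Sigma\widehat\psi(u)=P_n'(u)+o_p(\epsilon_n)$. As $D_{[2]}=0$, the first equation in (B.11) becomes

$$m(u)\,I(u)_{[1]}D_{[1]}=V_{[1]}-P_n'(u)_{[1]}+o_p(\epsilon_n).\tag{B.12}$$

It remains to find the limit law of $V$. By Taylor's theorem, the symmetry of $K$, and $\Delta(u;u)=0$,

$$EV=\int K(s)\,\Delta(u+hs;u)\,m(u+hs)\,ds=\frac{\mathcal K_2h^2}{2}\{\Delta''(u;u)m(u)+2\Delta'(u;u)m'(u)\}+o(h^2).$$

On the window, $|l'(\psi^0(u),Z)-\xi^0|\lesssim hM_1$. Thus $V-A_u[\xi^0]$ has variance $O(h^2\epsilon_n^2)$, and $V-EV=A_u[\xi^0]+o_p(\epsilon_n)$.

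The vector $A_u[\xi^0]/\epsilon_n$ is the sum of the independent centred terms $\epsilon_nK\{(U_i-u)/h\}\xi_i^0$. Its covariance is

$$\int K^2(s)\,I(u+hs)\,m(u+hs)\,ds\to\mathcal V_0\,m(u)I(u).$$

The $m_0$-th absolute moments of the terms sum to $O(n\epsilon_n^{m_0})=o(1)$. By Lyapunov's theorem,

$$(V-EV)/\epsilon_n\xrightarrow{d}N\{0,\mathcal V_0\,m(u)I(u)\}.$$

Substitute this into (B.12) and divide by $m(u)$. Since $P_n''D=o_p(\epsilon_n)$, part (iii) follows. ∎

### Proof of Proposition 1

For $u=a+hx$, uniformly in $0\le x\le1$,

$$\frac{\bar u-u}{h}\to\frac{\int_{-x}^\infty sK(s)\,ds}{\int_{-x}^\infty K(s)\,ds}.$$

The limit is continuous in $x$ and positive at $x=0$. Hence $|\psi^*(u)-\psi^0(u)|\gtrsim h$ on $[a,a+x_0h]$ for some $x_0>0$. With probability tending to one, this interval contains at least a constant multiple of $nh$ design points. Then $\|\Psi^*-\Psi^0\|_n\gtrsim h^{3/2}$, while $h^{3/2}/\epsilon_n=n^{1/10}\to\infty$.

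Suppose a local maximizer had $\|\widehat\Psi-\Psi^0\|_n=O_p(\epsilon_n)$. Its active column norms would lie where SCAD is flat, so $\tau=0$. The proof of (B.5) then applies to each row with $\widehat\psi_t\in B_{U_t}$, and gives $|e_t|\lesssim|S_t|$. Every other row has $|\widehat\psi_t-\psi^0(U_t)|>\delta\ge|\psi^*(U_t)-\psi^0(U_t)|$. In both cases,

$$|\psi^*(U_t)-\psi^0(U_t)|\lesssim|\widehat\psi_t-\psi^0(U_t)|+|S_t|.$$

This gives $\|\Psi^*-\Psi^0\|_n=O_p(\epsilon_n)$, a contradiction.

Finally, (B.10) gives $\widehat\psi(a)-\psi^*(a)=O_p(\epsilon_n)$ for any MPLLE. Thus $|\widehat\psi(a)-\psi^0(a)|$ is of exact order $h\gg\epsilon_n$, whereas $\mathcal B_n(a)=O(\epsilon_n)$. The limit in (iii) fails at $a$. ∎

## Appendix C. Remarks

**REMARK 1** (Localization). KSAL apply their local derivative bounds to every row, which presumes a restriction such as $\widehat\Psi\in\mathcal T$. Mean square consistency cannot replace it. Suppose two components have the same active covariates and the penalty is SCAD. Exchanging their labels in one row of a sparse MPLLE leaves $Q$ unchanged and moves the matrix by only $O(n^{-1/2})$ in $\|\cdot\|_n$, yet it destroys (ii).

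**REMARK 2** (Bandwidth and consistency). Some bandwidth condition beyond $nh\to\infty$ is necessary, although we do not claim that (UC.3) is sharp. For $U$ uniform on $[0,1]$, the largest gap between design points is asymptotic to $(\log n)/n$ (Janson, 1987). If $nh=o(\log n)$, some windows are empty, and the oracle estimator is undefined there.

The consistency hypothesis cannot be dropped either. The LASSO with $\lambda=\epsilon_n^{1/2}$ satisfies (PC.1)–(PC.3). If (i) holds for it, subtracting the equations in (B.11) at the design points and taking norms gives $\lambda\le c_2\sup_u|\widehat\psi(u)-\widehat\psi_{\rm orc}(u)|$. Then (ii) fails, even in its original form.

**REMARK 3** (Nearest design point). Theorem 2 also holds with $\widehat\psi(u^\dagger)$ in place of $\widehat\psi(u)$, where $u^\dagger$ is the design point nearest to $u$. A union bound over intervals gives $\sup_u|u-u^\dagger|=O_p(n^{-1}\log n)$. The Lipschitz property of $K$, and Lemma B.1 for $M_1$ with a wider kernel, then give

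$$\sup_u\ \sup_{\psi\in B_u}|\ell_u'(\psi)-\ell_{u^\dagger}'(\psi)|=O_p(\epsilon_n^2\log n)=o_p(\epsilon_n).$$

By (B.10), $\widehat\psi(u^\dagger)\in B_u^0$ for all $u$, with probability tending to one. Taking $\varphi=\widehat\psi(u^\dagger)$ in (B.9), and using (B.11) at $u^\dagger$, yields $\sup_u|\widehat\psi(u)-\widehat\psi(u^\dagger)|=o_p(\epsilon_n)$.

**REMARK 4** (Random weights). The penalty enters only through inequalities that hold sample by sample. It may therefore be random, with its conditions holding in probability. In particular, Theorem 2 covers every MPLLE for the adaptive LASSO $q_k(\theta)=\lambda w_k\theta$, provided that $\lambda\max_{k\in\mathcal A}w_k=O_p(\epsilon_n)$ and $\lambda\min_{k\in\mathcal N}w_k/\epsilon_n\to\infty$ in probability.
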